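# The $\kappa^d$ Law: Worst-Case Adaptation from a Task-Metric Embedding and a Known Universal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden-parameter block MDPs are trained so that distances between task embeddings match distances between dynamics, in the hope that new tasks become quick to learn. We determine what this constraint guarantees. Suppose the universal dynamics model is known, its task metric matches a norm within a factor $\kappa$ on a whole convex set of $d$-dimensional embeddings, and the agent can run the experiments that define the metric. For the $\ell_1$ norm on a box, the worst-case number of samples needed to adapt to a small accuracy $\epsilon$ is $\kappa^d/\epsilon^2$, up to logarithms and factors polynomial in $d$. The upper bound allows arbitrary nonlinear models and does not depend on the number of states, actions or tasks. For test tasks well inside a ball of embeddings, the base of the exponential lies between $\kappa-1$ and $\kappa$ for every norm. It equals $\kappa$ for $\ell_1$ and $\ell_2$, and $\lfloor\kappa\rfloor$ for $\ell_\infty$. If test tasks can lie on the boundary of a Euclidean ball, even an exact isometry has base $2/\sqrt3$. These bounds concern samples, not computation.

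## 1 Introduction

An agent that has mastered a family of control problems should need little experience to master one more. A common strategy is to give every task a vector $\theta$, train one dynamics model for all tasks, and fit only $\theta$ when a new task arrives. Existing guarantees for this last step typically rely on a short list of tasks or on algebraic structure such as linearity. A neural model of a continuous family has neither.

Zhang et al. (2021) proposed a geometric substitute. In their hidden-parameter block MDP (HiP-BMDP), the distance between two embeddings is trained to equal the largest Wasserstein distance between the tasks' transitions. They observed faster adaptation with a sampled form of this loss than without it. Their bounds, however, take the error in the new task's parameter as given.

The constraint has two halves. The first says that nearby embeddings have similar dynamics. On its own, it leaves a worst-case cost of order at least $\epsilon^{-d-2}$. The second says that distant embeddings are told apart by *some* experiment, which may change from pair to pair. It is not evident that such a promise helps an agent search a high-dimensional space. We show that it does, and that the distortion $\kappa$ of the embedding sets the price.

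**Key contributions** are as follows. They assume a known universal model and access to the experiments that define the metric. The first three also assume a distortion bound on the whole parameter set.

1. We give an adaptation algorithm whose cost is governed by one volume ratio (Theorem 1). In any norm, this ratio is $\kappa^d$ for test tasks well inside a ball.
2. We find the exact base of the exponential for the standard norms (Theorem 2). For interior tasks, $\ell_1$ and $\ell_2$, the two norms used by Zhang et al., are the worst possible. On an $\ell_1$ box, adaptation is polynomial exactly when $\kappa=1+O(\log d/d)$. For interior tasks in $\ell_\infty$ and fixed $\kappa$, it is polynomial exactly when $\kappa<2$.
3. A norm can tolerate constant distortion only if it is within a constant factor of a maximum of polynomially many linear functions (Theorem 3).
4. On an $\ell_1$ box with a Lipschitz model, exact matching on fewer than $4d$ chosen training tasks guarantees polynomial adaptation. Exact matching on exponentially many random tasks need not (Theorem 4).

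## 2 Background

A **HiP-BMDP** combines hidden-parameter MDPs (Doshi-Velez & Konidaris, 2016) with block MDPs (Du et al., 2019). Tasks share latent states, actions, rewards and an emission law, and task $\theta$ has transition kernel $T_\theta$. Episodes have $H$ steps. The return, which may include a terminal reward, lies in $[0,1]$. Each observation determines its latent state. We study adaptation after training, so the decoder is available and we work with latent states.

A **probe** is an experiment together with a $[0,1]$-valued statistic of its outcome. We identify a probe with its mean $f(\theta)$, and one run of it is one sample. A set $\mathcal F$ of probes defines the **task metric**
$$D(\theta,\theta')=\sup_{f\in\mathcal F}|f(\theta)-f(\theta')|.$$
Our results hold for each of three choices.

- *Simulator.* Draw a transition from a chosen $(s,a)$ and apply a 1-Lipschitz function to the next state. If the latent space has diameter at most one, Kantorovich duality gives $D=\sup_{s,a}W_1(T_\theta(s,a),T_{\theta'}(s,a))$. This is the metric in Equation 1 of Zhang et al.
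- *Episodes.* Run a policy and apply any statistic to the trajectory. Then $D$ is the largest total variation distance between trajectory laws.
- *Returns.* Run a policy and record its return. Then $D=\sup_\pi|V^\pi_\theta-V^\pi_{\theta'}|$.

The usual **transfer bound** turns identification into control. If all probe means of an environment are within $\Delta$ of those of task $\hat\theta$, an optimal policy for $\hat\theta$ loses at most $2\Lambda\Delta$ in that environment. For episodes and returns, $\Lambda=1$. For the simulator, $\Lambda=HL$ when the model's optimal value functions are $L$-Lipschitz, because each of the $H$ Bellman backups changes by at most $L\Delta$. Under the discrete metric on states, $L=1$.

Throughout, $d\ge2$, $B$ is the unit ball of a norm on $\mathbb R^d$, and $B(x,r)=x+rB$. The letters $c,C$ denote positive absolute constants. We use two results from **convex geometry**, both valid in every norm.

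**Fact 1 (Isodiametric inequality).** *A compact set of diameter at most $2r$ has volume at most $\operatorname{vol}(rB)$.*

Indeed, such a set $A$ satisfies $(A-A)/2\subseteq rB$, and the Brunn–Minkowski inequality applies.

**Fact 2 (Isoperimetry; Dyer & Frieze, 1991; Lovász & Simonovits, 1993).** *Partition a convex body of diameter at most $\Delta$ into measurable sets $A_1,A_2,A_3$. If $A_1$ and $A_2$ are at distance at least $t$, then*
$$\operatorname{vol}A_3\ge\frac{2t}{\Delta}\min\{\operatorname{vol}A_1,\operatorname{vol}A_2\}.$$

## 3 The Adaptation Setting

We state the assumptions in Section 3.1, give the algorithm in Section 3.2, and bound its cost in Section 3.3.

### 3.1 The Model

Embeddings range over a convex body $\Theta\subset\mathbb R^d$, and test tasks come from a known subset $\Theta_0$. The agent knows the universal model, and hence every function $f\in\mathcal F$.

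**Assumption 1 (Distortion).** For some $\kappa\ge1$ and $\xi\ge0$, and all $\theta,\theta'\in\Theta$,
$$\|\theta-\theta'\|/\kappa-\xi\ \le\ D(\theta,\theta')\ \le\ \|\theta-\theta'\|.$$

**Assumption 2 (Model accuracy).** For some $\theta^*\in\Theta_0$, the mean of every probe $f$ in the test environment is within $\xi$ of $f(\theta^*)$.

Exact matching is the case $\kappa=1$, $\xi=0$. Any bi-Lipschitz embedding satisfies Assumption 1 after rescaling the norm.

**Definition 1 (Adaptation cost).** Fix the norm, $\Theta$, $\Theta_0$, $\kappa$ and the kind of probe, and let $\xi=0$. A learner *$\epsilon$-adapts* if, for every $\theta^*\in\Theta_0$, it returns a $\Lambda\epsilon$-optimal policy with probability at least $2/3$. The cost $n^\star(\epsilon)$ is the least $n$ such that every family satisfying Assumption 1 has a learner that $\epsilon$-adapts with $n$ samples.

### 3.2 Adapting with Virtual Tasks

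The algorithm keeps a set of candidate tasks and tries to refute their median prediction. To choose an experiment, it draws a *virtual task* $x\in\Theta$, which need not be a candidate. It then runs the probe on which $x$ disagrees most with the median.

**Algorithm 1.** Let $\eta=\epsilon/(60d)$ and let $W$ be a maximal $\eta$-separated subset of $\Theta_0$. Define levels $t_j=(1+1/d)^j\epsilon/6$ for $j=0,1,\dots$, ending with the first level that is at least $3$. Repeat the following round.

1. For each probe, let $m_f$ be a median of $(f(w))_{w\in W}$. Set
$$g(x)=\sup_f|f(x)-m_f|.$$
2. Draw $K$ independent virtual tasks. For each draw, choose uniformly among the sets $\{x\in\Theta:g(x)\le t_j\}$ of positive volume, and take a uniform point of the chosen set.
3. For each draw $x$, select a probe with $|f(x)-m_f|\ge g(x)-\eta$. Estimate its mean in the test environment to accuracy $\eta$, obtaining $\hat f$.
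4. If some estimate has $|\hat f-m_f|>3\eta$, delete all $w\in W$ with $|f(w)-\hat f|>3\eta$. Otherwise stop and return a minimizer $\hat\theta$ of $g$.

The value of $K$ is set in Appendix A.2.

### 3.3 Theoretical Analysis

The cost of the algorithm is governed by the volume ratio
$$\mathsf V=\sup_{r>0,\ \theta\in\Theta_0}\ \frac{\min\{\operatorname{vol}(\kappa rB),\ \operatorname{vol}\Theta\}}{\operatorname{vol}(B(\theta,r)\cap\Theta)}.$$
Letting $r\to0$ shows that $\mathsf V\ge\kappa^d$.

**Theorem 1 (Sample complexity).** *Let $\epsilon,\delta\in(0,1/2]$, and let Assumptions 1 and 2 hold with $\xi\le\epsilon/(60d)$. Algorithm 1 uses at most*
$$C\,\frac{\mathsf V\,d^5}{\epsilon^2}\,\log^4\frac{d\,\mathsf V}{\epsilon\delta}$$
*samples, and $D(\hat\theta,\theta^*)\le\epsilon$ with probability at least $1-\delta$. On that event, an optimal policy for $\hat\theta$ loses at most $2\Lambda(\epsilon+\xi)$ in the test environment.*

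**Corollary 1.** *The same guarantee is attainable with $\mathsf V$ replaced by:*

1. *$\max\{\kappa,1/(1-\beta)\}^d$, if $\Theta=RB$ in any norm and $\Theta_0\subseteq\beta\Theta$ with $\beta<1$;*
2. *$e\kappa^d$, if the norm is $\ell_1$ and $\Theta_0=\Theta$ is an axis-parallel box;*
3. *$10d\lambda^d$, if the norm is $\ell_2$ and $\Theta_0=\Theta=RB$, where $\lambda=2\kappa^2/\sqrt{4\kappa^2-1}$.*

Proofs are in Appendix A. The starting point is that $\{g\le t\}$ has diameter at most about $2\kappa t$. Covering this set by a net would give a cost of $(C\kappa)^d$, which is exponential even for an isometry. The work lies in removing $C$. In particular, part 1 shows that an exact isometry in any norm gives polynomial cost for test tasks in $\Theta/(d+1)$.

## 4 Geometries & Results

**Exact exponents.** Fix $R\le1/4$. The *ball* is $\Theta=RB$ and the *box* is $\Theta=[-R/d,R/d]^d$. *Interior* test tasks means that $\kappa>1$ and $\Theta_0=(1-1/\kappa)\Theta$.

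**Theorem 2 (Cost of adaptation).** *Suppose $6\kappa\epsilon B\subseteq\Theta_0$. Then $n^\star(\epsilon)$ satisfies the following bounds.*

| | Norm | $\Theta$ | Test tasks | Lower bound | Upper bound |
|---|---|---|---|---|---|
| (a) | $\ell_1$ | box | all | $\kappa^d/\epsilon^2$ | $\kappa^d/\epsilon^2$ |
| (b) | $\ell_1$ or $\ell_2$ | ball | interior | $\kappa^d/\epsilon^2$ | $\kappa^d/\epsilon^2$ |
| (c) | any | ball | interior | $(\kappa-1)^d/\epsilon^2$ | $\kappa^d/\epsilon^2$ |
| (d) | $\ell_\infty$ | ball | interior | $\lfloor\kappa\rfloor^d/\epsilon^2$ | $\lfloor\kappa\rfloor^d/\epsilon^2$ |
| (e) | $\ell_2$ | ball | all | $\lambda^d$ | $\lambda^d/\epsilon^2$ |

*The lower bounds omit an absolute constant. The upper bounds omit a polynomial in $d$, $\log\kappa$ and $\log(1/\epsilon)$, and in (d) also a factor depending only on $\kappa$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. The hard families have three states and one decision.

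**Sensitivity to distortion.** By (a), an $\ell_1$ embedding of a box guarantees cost polynomial in $d$ and $1/\epsilon$ if and only if $\kappa=1+O(\log d/d)$. By (d), $\ell_\infty$ tolerates any fixed $\kappa<2$, and the cost jumps to $2^d$ at $\kappa=2$. By (c), no norm tolerates a fixed $\kappa>2$. The next result shows that tolerating any constant distortion forces a resemblance to $\ell_\infty$.

**Theorem 3 (Tolerant norms).** *In case (c), let $\rho=(\kappa-1)/(\kappa+1)$. There are $m\le C\epsilon^2n^\star(\epsilon)\,d\log(5/\rho)$ linear functionals $u_1,\dots,u_m$ such that*
$$\tfrac{\rho}{2}\|x\|\le\max_i|u_i(x)|\le\|x\|\qquad\text{for all }x\in\mathbb R^d.$$

**Interior and boundary tasks.** At $\kappa=1$, row (e) has base $2/\sqrt3$, although tasks near the center of the same ball have polynomial cost. The reason is that the useful virtual tasks surround the true one, and at the boundary most of them fall outside $\Theta$. An $\ell_1$ box has no such penalty.

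**Finitely many training tasks.** A training loss enforces the metric only on the pairs it sees, and the choice of pairs matters.

**Theorem 4 (Training pairs).** *Consider families on the box, with $\Theta_0=\Theta$, that satisfy $D(\theta,\theta')\le\|\theta-\theta'\|_1$ everywhere and satisfy it with equality on all pairs of training tasks. Let $\epsilon\le1/8$.*

1. *There is a set of fewer than $4d$ training tasks for which every such family allows $\epsilon$-adaptation with $O(d^2/\epsilon^2)$ samples.*
2. *Draw at most $e^{d/72}/20$ training tasks independently and uniformly. With probability at least $0.9$, some such family requires at least $(c(R/6\epsilon)^d-1)/\epsilon^2$ samples.*

Proofs of Theorems 3 and 4 are in Appendix C. With no training tasks, part 2 is the $\epsilon^{-d-2}$ bound for models that are merely Lipschitz.

## 5 Related Work

**Task metrics** of the kind studied here come from Zhang et al. (2021), who build on bisimulation metrics (Ferns et al., 2004). Sodhani et al. (2022) carry the idea to continual learning. Modi et al. (2018) obtain covering-number bounds for smooth families with an observed context, and Cho et al. (2026) study zero-shot generalization under a weaker smoothness condition. Malik et al. (2021) show that similar dynamics alone do not make generalization tractable. To our knowledge, the effect of a two-sided metric constraint on the cost of adaptation has not been determined before.

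**Transfer with known models** has been analyzed for finite task sets by Brunskill & Li (2013) and Tirinzoni et al. (2020). Their bounds involve the number of tasks or of state-action pairs, and a net of our parameter set has order $\epsilon^{-d}$ tasks. Bounds through the eluder dimension (Russo & Van Roy, 2013) do not give Theorem 1. Adding arbitrary 1-Lipschitz probes preserves Assumption 1 and can make that dimension exponential. Foster et al. (2021) give a general variational measure of complexity for a fixed model class. Our results evaluate the worst case over all classes with a given geometry.

Several **tools** are borrowed. Refuting a majority prediction by queries follows Littlestone (1988) and Hegedüs (1995). Bump functions with a change of measure are standard for Lipschitz bandits (Kleinberg, 2004). Our hard family resembles embeddings into $c_0$ by truncated distances, where the constant 2 is also critical (Aharoni, 1974; Kalton & Lancien, 2008). Coverings by balls that avoid the origin were studied by Cheng (2006). The polynomial cost at $\kappa=1$ reflects the rigidity of isometries (Figiel, 1968). The decompositions of the Gaussian and Laplace laws are classical (see Kotz et al., 2001), as are Hadamard weighing designs (Hotelling, 1944).

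## 6 Discussion

A two-sided task metric replaces the factor $\epsilon^{-d}$ in the cost of adaptation by $\kappa^d$, subject to the boundary effects above. This is a guarantee about every family with a given geometry. It does not say that changing the norm in a training loss makes a fixed family easier.

The results have several limits. We do not bound the cost of learning the universal model or the running time of Algorithm 1. The hard families have very large action sets. The simulator metric requires a simulator, since the distinguishing state may be unreachable in an episode.

Finally, Zhang et al. implement their objective with an average over visited states in place of the maximum. If the lower inequality in Assumption 1 holds for such an average, one fixed experiment distribution separates all pairs. Minimum-distance estimation over a net (Yatracos, 1985) then needs only $\tilde O(\kappa^2d/\epsilon^2)$ samples. Given a Lipschitz model, the averaged constraint can therefore give an exponentially better guarantee than the maximum it was introduced to approximate.

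## A Upper Bounds

### A.1 Sampling Virtual Tasks

**Lemma 1.** *Let $\epsilon\le1\le G$ and $\xi\le\epsilon/(3d)$. Let $g:\Theta\to[0,G]$ be 1-Lipschitz, with*
$$g(x)+g(y)\ge\|x-y\|/\kappa-\xi\qquad(x,y\in\Theta).\tag{1}$$
*Let $\nu$ be the distribution in step 2 of Algorithm 1, with the levels continued until they reach $3G$. Then every $\theta\in\Theta_0$ with $g(\theta)\ge\epsilon/2$ satisfies*
$$\nu\Big\{x:\ g(x)\ge\|x-\theta\|+\frac{\epsilon}{6d}\Big\}\ \ge\ \frac{c}{d^2\,\mathsf V\log(2G/\epsilon)}.$$

*Proof.* Write $u=1/d$ and $K_r=B(\theta,r)\cap\Theta$. Let $P_r$ be the uniform distribution on this convex body.

*Choosing a radius.* Let $r$ be the infimum of the radii $s$ for which $P_s\{g\le(1+u)s\}\ge1/2$. If $s<g(\theta)/3$, then $g>2s$ throughout $K_s$, so this probability is zero. At $s=G$ it is one. Hence $\epsilon/6\le r\le G$.

The volume of $K_s$ is continuous in $s$, and the sets $K_s\cap\{g\le(1+u)s\}$ increase with $s$. Taking limits from above and from below gives
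$$P_r\{g\le(1+u)r\}\ge\tfrac12,\qquad P_r\{g<(1+u)r\}\le\tfrac12.\tag{2}$$

*A shell of useful tasks.* Put
$$S=\{x\in K_r:\ (1+u)r\le g(x)<(1+2u)r\}.$$
Every $x\in S$ has $g(x)-\|x-\theta\|\ge ur\ge\epsilon/(6d)$. It therefore suffices to bound $\nu(S)$ from below.

Let $q=P_r\{g\ge(1+2u)r\}$. By (2), $q\le1/2$ and $P_r(S)\ge1/2-q$. The sets $\{g\le(1+u)r\}$ and $\{g\ge(1+2u)r\}$ are at distance at least $ur$, and $K_r$ has diameter at most $2r$. Fact 2 gives $P_r(S)\ge uq$. Whether or not $q\ge1/4$, we obtain
$$\operatorname{vol}S\ge\tfrac u4\operatorname{vol}K_r.$$

*The enclosing level set.* Let $t_j$ be the first level that is at least $(1+2u)r$. Then $t_j\le(1+u)^3r$, and $A=\{g\le t_j\}$ contains $S$. By (1) and $\xi\le2ut_j$, the diameter of $A$ is at most
$$\kappa(2t_j+\xi)\le2\kappa r(1+u)^4.$$
Fact 1 and $A\subseteq\Theta$ now give
$$\operatorname{vol}A\le e^4\min\{\operatorname{vol}(\kappa rB),\operatorname{vol}\Theta\}\le e^4\,\mathsf V\operatorname{vol}K_r.$$
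A uniform point of $A$ thus lies in $S$ with probability at least $u/(4e^4\mathsf V)$. There are $O(d\log(2G/\epsilon))$ levels, which proves the claim. ∎

### A.2 Proof of Theorem 1

Every probe is 1-Lipschitz, so in each round $g$ is 1-Lipschitz with values in $[0,1]$. The triangle inequality gives $g(x)+g(y)\ge D(x,y)$, which implies (1). Lemma 1 therefore applies with $G=1$. Call its lower bound $p$.

Since $D\le1$, the diameter of $\Theta$ is at most $2\kappa$. A volume argument gives $|W|\le(1+4\kappa/\eta)^d$ initially. Set
$$I=1+\lceil\log_2|W|\rceil,\qquad K=\lceil p^{-1}\log(2I/\delta)\rceil.$$
Allow at most $I$ rounds, and use $\lceil\eta^{-2}\log(4IK/\delta)\rceil$ samples per estimate. Because $\kappa\le\mathsf V$, the total is within the stated bound.

By Hoeffding's inequality and Lemma 1, both of the following hold with probability at least $1-\delta$.

- Every estimate is within $\eta$ of its mean, and so within $2\eta$ of $f(\theta^*)$.
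- In every round with $g(\theta^*)\ge\epsilon/2$, some draw has $g(x)\ge\|x-\theta^*\|+10\eta$.

Assume both. A point of $W$ within $\eta$ of $\theta^*$ agrees with every estimate to within $3\eta$, so it is never deleted. If $\hat f>m_f+3\eta$, all candidates with $f(w)\le m_f$ are deleted, and the opposite case is symmetric. Each round that continues therefore halves $W$, and the algorithm stops within $I$ rounds.

Suppose $g(\theta^*)\ge\epsilon/2$ in some round. The probe selected for the good draw satisfies
$$|f(\theta^*)-m_f|\ge g(x)-\eta-\|x-\theta^*\|\ge9\eta.$$
Then $|\hat f-m_f|\ge7\eta$, and the algorithm continues. So when it stops, $g(\hat\theta)\le g(\theta^*)<\epsilon/2$, and
$$D(\hat\theta,\theta^*)\le g(\hat\theta)+g(\theta^*)\le\epsilon.$$
The transfer bound gives the statement about policies. ∎

### A.3 Proof of Corollary 1

*Part 1.* If $r\le(1-\beta)R$, then $B(\theta,r)\subseteq\Theta$, and the ratio defining $\mathsf V$ is at most $\kappa^d$. For larger $r$, its denominator is at least $(1-\beta)^d\operatorname{vol}\Theta$.

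*Part 2.* Center the box at zero and let $R$ be the norm of its corners. Let $\Pi$ clip each coordinate to the box. Extend $g$ to the ball $(d+1)RB$ by
$$\tilde g(x)=g(\Pi x)+\|x-\Pi x\|_1.$$
Coordinate by coordinate, we have
$$\|\Pi x-\Pi y\|_1+\|(x-\Pi x)-(y-\Pi y)\|_1=\|x-y\|_1,$$
so $\tilde g$ is 1-Lipschitz. It satisfies (1) by the triangle inequality and $\kappa\ge1$.

For $\theta$ in the box, $\|x-\theta\|_1=\|x-\Pi x\|_1+\|\Pi x-\theta\|_1$. Hence
$$\tilde g(x)-\|x-\theta\|_1=g(\Pi x)-\|\Pi x-\theta\|_1.$$
Apply Lemma 1 to $\tilde g$ with $G=1+(d+1)\kappa$, and use $\Pi x$ as the virtual task. By part 1 with $\beta=1/(d+1)$, the volume ratio is at most $e\kappa^d$. The rest of Appendix A.2 is unchanged.

*Part 3.* Scale so that $R=1$. For $r\le1$, set $t=r\sqrt{1-r^2/4}$ and $z=(1-r^2/2)\theta$. Let $v$ be a unit vector in the direction of $\theta$, chosen arbitrarily if $\theta=0$. Consider the cylinder of points
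$$x=z+w-sv,\qquad w\perp v,\quad\|w\|^2\le(1-1/d)t^2,\quad0\le s\le t/(3d).$$
Since $r^2\le4t^2/3$ and $t\le1$, these points have $\|w\|^2+s^2+r^2s\le t^2$. It follows that
$$\|x\|^2\le(1-r^2/2)^2+t^2=1,\qquad\|x-\theta\|^2\le r^4/4+t^2=r^2.$$
So the cylinder lies in $B(\theta,r)\cap\Theta$.

The unit-ball volumes satisfy $\omega_d\le2\omega_{d-1}$, and $(1-1/d)^{(d-1)/2}\ge e^{-1/2}$. The cylinder thus has volume at least $\omega_dt^d/(10d)$. For $r\le1/\kappa$, the ratio defining $\mathsf V$ is at most
$$10d\Big(\frac{\kappa}{\sqrt{1-r^2/4}}\Big)^d\le10d\lambda^d.$$
Beyond $r=1/\kappa$, the numerator is constant and the denominator is nondecreasing. ∎

### A.4 Upper Bounds in Theorem 2

Corollary 1, applied with accuracy $\epsilon/2$, gives every row except (d).

For (d), put $k=\lfloor\kappa\rfloor$ and $\Delta=k+1-\kappa\in(0,1]$. Maintain a box $Q$ containing $\theta^*$, starting from $\Theta_0$. Write its longest side as $2kr$, and measure that coordinate from the middle of $Q$.

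Consider the two end slabs of thickness $\Delta r/2$. Cover each by $k^{d-1}$ cubes of radius $r$. In the long coordinate, place their centers at $\pm(k+1-\Delta/2)r$. In the other coordinates, place them within the range of $Q$. The centers are within $r$ of $Q$, and
$$r\le(1-1/\kappa)R/k\le R/\kappa,$$
so they belong to $\Theta$.

Centers on opposite sides are at distance at least $2\kappa r+\Delta r$. Some probe therefore differs between them by at least $2r+\Delta r/(2\kappa)$. Its ranges on the two cubes are then separated by $\Delta r/(2\kappa)$. Estimating its mean to a third of this gap excludes at least one of the two cubes.

After fewer than $2k^{d-1}$ such tests, one whole slab is excluded. Removing it shrinks the longest side by the factor $1-\Delta/(4k)$. After $O(dk\Delta^{-1}\log(1/\epsilon))$ removals, every side is at most $\epsilon$, and the center of $Q$ is within $\epsilon/2$ of $\theta^*$.

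Until then $r\ge\epsilon/(2k)$. Each test therefore takes $O(\kappa^4\Delta^{-2}\epsilon^{-2})$ samples, times the logarithm of the number of tests. This proves (d). ∎

## B Lower Bounds

The hard families have a start state and two terminal states, with rewards one and zero. Action $a$ reaches the rewarding state with probability $1/2+h_a(\theta)$, where $|h_a|\le1/4$. States are observed directly and carry the discrete metric. For all three kinds of probe, $\Lambda=1$ and
$$D(\theta,\theta')=\sup_a|h_a(\theta)-h_a(\theta')|.$$

### B.1 A Change of Measure

**Lemma 2.** *Suppose a distribution $\mu$ on $\Theta_0$ has $\sup_ah_a(\theta)\ge2\epsilon$ almost surely and $\mathbb E_\mu h_a^2\le v$ for every $a$. Then $\epsilon$-adaptation requires $n\ge1/(14v)-1/\epsilon^2$ samples.*

*Proof.* We may assume $v\le\epsilon^2/3$, as the bound is otherwise negative. Let $P_0$ be the law of the interaction when every outcome is a fair coin.

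A successful policy $\pi$ has $\mathbb E_{a\sim\pi}h_a(\theta)\ge\epsilon$. Under $P_0$, the output is independent of $\theta\sim\mu$. By Jensen's and Markov's inequalities, it succeeds with probability at most $v/\epsilon^2\le1/3$.

For $|h|\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+h))\le3h^2$. The chain rule gives $\mathbb E_\mu\mathrm{KL}(P_0\|P_\theta)\le3nv$. By Pinsker's inequality, the average success probability in the true environments is at most $1/3+\sqrt{3nv/2}$. Reaching $2/3$ requires $n\ge2/(27v)$. ∎

### B.2 The Hard Family

Let $U_x$ be the open ball with center $x$ and radius $\|x\|/\kappa$. It never contains the origin.

**Lemma 3.** *In any case of Theorem 2, suppose $\mu$ is supported on*
$$\Theta_0\cap\{3\kappa\epsilon\le\|\theta\|\le6\kappa\epsilon\}$$
*and $\mu(U_x)\le p$ for all $x\in\Theta$. Then $n^\star(\epsilon)\ge c/(p\epsilon^2)$.*

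*Proof.* Take one action for each tuple $a=(x,r,y,r')$ with $x,y\in\Theta$ and
$$0\le r\le\|x\|/\kappa,\qquad0\le r'\le\|y\|/\kappa,\qquad r+r'\le\|x-y\|.$$
Define
$$h_a(\theta)=(r-\|\theta-x\|)_+-(r'-\|\theta-y\|)_+.\tag{3}$$
The two terms are never both nonzero, and $h_a$ vanishes outside $U_x\cup U_y$. Since $\|x\|\le\|\theta\|+\|\theta-x\|$, and likewise for $y$, we have $|h_a(\theta)|\le\|\theta\|/\kappa\le1/4$. The action $(\theta,\|\theta\|/\kappa,0,0)$ attains the value $\|\theta\|/\kappa$.

*Distortion.* If $h_a(\theta)>0>h_a(\theta')$, then
$$h_a(\theta)-h_a(\theta')\le\|x-y\|-\|\theta-x\|-\|\theta'-y\|\le\|\theta-\theta'\|.$$
If the signs are not opposite, only one term of (3) is involved. Thus $h_a$ is 1-Lipschitz.

Given $x,y\in\Theta$, the triangle inequality lets us choose radii with $r+r'=\|x-y\|/\kappa$. For that action, $h_a(x)-h_a(y)=\|x-y\|/\kappa$. So Assumption 1 holds with $\xi=0$.

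*Hardness.* Under $\mu$, we have $\sup_ah_a\ge3\epsilon$ and $\mathbb Eh_a^2\le72p\epsilon^2$. Lemma 2 gives $n^\star\ge(c/p-1)/\epsilon^2$.

Next take $\pm\theta\in\Theta_0$ of norm $3\kappa\epsilon$. No $U_x$ contains both, by convexity, so $h_a(\theta)+h_a(-\theta)\le3\epsilon$ for every action. A policy that is $\epsilon$-optimal for both would need an expected sum of at least $4\epsilon$. The learner must therefore distinguish two tasks whose outcome probabilities lie in $[1/4,3/4]$ and differ by at most $6\epsilon$. This takes $c/\epsilon^2$ samples, again by Pinsker's inequality. The two bounds together prove the lemma. ∎

The action set is compact. For any $\xi>0$, a fine enough finite net of it satisfies Assumption 1 with slack $\xi$ and gives the same bound.

### B.3 Lower Bounds in Theorem 2

The collection $\{U_x:x\in\mathbb R^d\}$ is invariant under scaling. For rows (a) to (d), it therefore suffices to find a random vector $\theta$ with two properties:

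- $\Pr(\theta\in U_x)\le b^{-d}$ for all $x\in\mathbb R^d$, where $b$ is the claimed base.
- Some shell $\{s\le\|\theta\|\le2s\}$ with $s>0$ has probability at least $c$.

We then condition on the shell, rescale it to $s=3\kappa\epsilon$, and apply Lemma 3. We may assume $b^d\ge2$, since otherwise Lemma 3 with $p=1$ suffices.

**The $\ell_1$ norm.** Let the coordinates of $\theta$ be independent. Each is zero with probability $\kappa^{-2}$, and is otherwise Laplace with scale $\kappa$. Its characteristic function is
$$\kappa^{-2}+\frac{1-\kappa^{-2}}{1+\kappa^2t^2}=\frac{1+t^2}{1+\kappa^2t^2}.$$
Adding an independent Laplace variable of scale one therefore gives a Laplace variable of scale $\kappa$. In terms of densities,
$$\mathbb E\,e^{-\|x-\theta\|_1}=\kappa^{-d}e^{-\|x\|_1/\kappa}.$$
Markov's inequality gives $\Pr(\theta\in U_x)\le\kappa^{-d}$.

For the shell, $X=\|\theta\|_1/\kappa$ has mean $m=d(1-\kappa^{-2})\ge1-\kappa^{-2d}\ge3/4$ and variance at most $2m$. Thus $\mathbb EX^2\le4m^2$. The Paley–Zygmund and Markov inequalities give $\Pr(m/2\le X\le32m)\ge1/32$. One of six dyadic shells then has probability at least $1/192$.

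**The $\ell_2$ norm.** Let $\theta\sim\mathcal N(0,(\kappa^2-1)I)$. Gaussian convolution gives
$$\mathbb E\,e^{-\|x-\theta\|_2^2/2}=\kappa^{-d}e^{-\|x\|_2^2/(2\kappa^2)},$$
and again $\Pr(\theta\in U_x)\le\kappa^{-d}$. The same shell argument applies to $X=\|\theta\|_2^2$, because $\mathbb EX^2\le3(\mathbb EX)^2$. This completes (a) and (b).

**Any norm.** Let $\theta$ be uniform on $B$. The shell $\{1/2\le\|\theta\|\le1\}$ has probability at least $1/2$. If $U_x$ has radius $r$ and meets $B$, then $\kappa r=\|x\|<1+r$. Its probability is thus at most $r^d\le(\kappa-1)^{-d}$, proving (c).

**The $\ell_\infty$ norm.** Let $k=\lfloor\kappa\rfloor\ge2$, and let $\theta$ be uniform on the grid $\{-(k-1),-(k-3),\dots,k-1\}^d$. With probability at least $1/2$, its first coordinate has absolute value at least $(k-1)/2$, which gives the shell. If $U_x$ has radius $r$ and meets the grid, then $\kappa r<k-1+r$, so $r<1$. It therefore contains at most one grid point, proving (d).

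**The boundary of a Euclidean ball.** Let $\theta$ be uniform on the sphere of radius $R$. Take $x\in\Theta$ with $\|x\|=tR$, where $0<t\le1$. If $\theta\in U_x$, the cosine of the angle between $x$ and $\theta$ exceeds
$$\frac{1+t^2(1-\kappa^{-2})}{2t}\ \ge\ 1-\frac1{2\kappa^2}=:\cos\alpha.$$
The inequality holds because the left side decreases on $(0,1]$. Note that $\sin\alpha=1/\lambda$.

A cap of angle $\alpha\le\pi/2$ has measure at most $\sin^{d-1}\alpha$. To see this, substitute $\sin\phi=\sin\alpha\sin\psi$ in $\int_0^\alpha\sin^{d-2}\phi\,d\phi$. Lemma 3 at accuracy $\epsilon_0=R/(3\kappa)\ge\epsilon$ now gives
$$n^\star(\epsilon)\ge n^\star(\epsilon_0)\ge c\lambda^{d-1}/\epsilon_0^2\ge c\lambda^d.$$
This proves (e). ∎

## C Additional Proofs

### C.1 Proof of Theorem 3

Write $N=\epsilon^2n^\star(\epsilon)$. By Lemma 3 and scaling, every distribution on the unit sphere gives mass at least $c/N$ to some $U_x$.

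Let $u$ be a functional of norm one with $u(x)=\|x\|$. A unit vector $\theta\in U_x$ forces $\|x\|\ge\kappa/(\kappa+1)$, and hence
$$u(\theta)\ge(1-1/\kappa)\|x\|\ge\rho.$$

Take a $\rho/2$-net of the unit sphere with at most $(5/\rho)^d$ points. Apply this observation repeatedly to the uniform distribution on the net points not yet covered. Each step covers a fraction $c/N$ of them by a half-space $\{u\ge\rho\}$. After $CNd\log(5/\rho)$ steps, all net points are covered. Every unit vector then has $u_i(\theta)\ge\rho/2$ for some $i$. ∎

### C.2 Proof of Theorem 4

*Part 1.* Let $m\in[d,2d)$ be a power of two. Keep $d$ columns of a Hadamard matrix of order $m$, and call the resulting rows $\sigma_1,\dots,\sigma_m$. Then $\sum_j\sigma_j\sigma_j^\top=mI$. The training tasks are the corners $\pm x_j$, where $x_j=R\sigma_j/d$.

For any $\zeta>0$, some probe has $f_j(x_j)-f_j(-x_j)\ge2R-\zeta$, after replacing $f_j$ by $1-f_j$ if needed. On the box, $\|\theta\mp x_j\|_1=R\mp\langle\sigma_j,\theta\rangle$. The Lipschitz bounds from the two corners give
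$$0\le f_j(\theta)-f_j(x_j)+R-\langle\sigma_j,\theta\rangle\le\zeta.$$
Thus $n/m$ runs of $f_j$ yield an estimate $y_j$ of $\langle\sigma_j,\theta^*\rangle$ with bias at most $\zeta$ and variance at most $m/(4n)$.

Let $\hat\theta$ be $m^{-1}\sum_jy_j\sigma_j$, clipped to the box. Before clipping, each coordinate has bias at most $\zeta$ and variance at most $1/(4n)$. Hence
$$\mathbb E\|\hat\theta-\theta^*\|_1\le\frac d{2\sqrt n}+d\zeta.$$
With small $\zeta$ and $n=O(d^2/\epsilon^2)$, this is at most $\epsilon/6$. Markov's inequality and the transfer bound finish the proof.

*Part 2.* For independent uniform $x$ and $\theta$, each variable $|\theta_i-x_i|-|x_i|$ lies in $[-R/d,R/d]$ and has mean $R/(6d)$. Hoeffding's inequality gives
$$\Pr(\|\theta-x\|_1<\|x\|_1)\le e^{-d/72}.$$
Consider the open balls of radius $\|x\|_1$ around the training tasks $x$. By Markov's inequality, with probability at least $0.9$ they cover at most half of the box. Let $\mu$ be uniform on the uncovered part.

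Include the actions (3) with $\kappa=1$ and with $x,y$ ranging over the training tasks. They make $D$ exact on every training pair, and they vanish on the uncovered part. Add an action with $h(\theta)=(2\epsilon-\|\theta-z\|_1)_+$ for each $z\in\Theta$. All actions are 1-Lipschitz, and $\sup_ah_a\ge2\epsilon$ everywhere.

An $\ell_1$ ball of radius $2\epsilon$ occupies a fraction of the box that is at most
$$\frac{(4\epsilon)^d/d!}{(2R/d)^d}\le(6\epsilon/R)^d.$$
Lemma 2 therefore applies with $v=8\epsilon^2(6\epsilon/R)^d$, and gives the stated bound. ∎
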